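# The exact worst-case efficiency of the empirical likelihood estimator in semi-supervised unmatched linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Balabdaoui and Chen proposed an estimator, the SSLEMLE, that combines matched pairs with unmatched samples of responses and covariates in a linear model. We determine how much it can be improved. The setting is theirs: fixed dimension, independent samples of proportional sizes, bounded covariates, and a known noise density proportional to $\exp(-|t/d|^\alpha)$ with $\alpha\ge1$.

When the two unmatched samples have the same size, the asymptotic covariance of the SSLEMLE is at most $9/8$ times the semiparametric efficiency bound, for every design, dimension and proportion of matched data. For each such noise the constant is best possible, even if the two parts of the likelihood are optimally reweighted. More precisely, we find the exact worst case over designs and noise laws as a function of the sample size ratios, and show that Gaussian noise is least favourable.

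Equal size is a threshold. The SSLEMLE is at least as precise as the matched maximum likelihood estimator for all designs if and only if there are asymptotically at least as many unmatched covariates as responses. Finally, for covariates with a density, we prove the authors' conjecture that the statistical gain tends to $1$ as the signal-to-noise ratio grows. This holds even for an efficient estimator.

## 1 Background and contributions

### 1.1 An overview

Let
$$Y=\beta_0^\top X+\epsilon,$$
where $X\in\mathbb R^p$ has an unknown law, called the design, and $\epsilon$ is independent of $X$ with known density $f$. Separate samples of responses and covariates are informative about $\beta_0$ because this relation also holds in distribution. Azadkia and Balabdaoui (2024) used it to estimate $\beta_0$ by deconvolution.

Balabdaoui and Chen (2026a) combined such unmatched samples with matched pairs in one likelihood, replacing the design by an empirical distribution. They proved that the maximizer, the semi-supervised learning empirical maximum likelihood estimator (SSLEMLE), is asymptotically normal. They measured its statistical gain over the matched maximum likelihood estimator (mMLE) by a ratio of volumes of confidence ellipsoids. A sequel (2026b) treats binary regression with unmatched samples of equal size, and shows that the estimator is then never less precise than the mMLE.

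These comparisons leave open how far the SSLEMLE is from the best possible estimator. Its criterion is an estimated likelihood in the sense of Pepe and Fleming (1991), and such criteria are in general inefficient. Efficiency bounds for regression with missing covariates go back to Robins, Hsieh and Newey (1995); see Berrett (2024) for recent work on incomplete samples. The bound involves an integral equation that depends on the design, and we know of no earlier result comparing the plug-in likelihood with it uniformly. We seek a guarantee like the one Hodges and Lehmann (1956) gave for the Wilcoxon test.

The closest technique is the Kantorovich inequality; see Tukey (1948), and Marshall and Olkin (1990) for matrices. It shows that weights which are wrong by factors between $1$ and $2$ inflate the variance of a weighted mean by at most $9/8$. This explains our constant but does not prove our bound. An efficient estimator also learns the design from the matched covariates, which the SSLEMLE does not do. Allowing for this, the Kantorovich argument gives $(3+\lambda)^2/\{4(2+\lambda)\}$, where $\lambda\in(0,1)$ is the ratio of matched to unmatched sample sizes. This exceeds $9/8$ and increases to $4/3$. Our additional ingredient is a representation of the matrices involved as mixtures of their values in Gaussian location models.

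### 1.2 The SSL setting and contributions

We observe three independent i.i.d. samples:

- $m$ matched pairs $(X_k,Y_k)$, distributed as $(X,Y)$;
- $n$ responses $\tilde Y_j$, distributed as $Y$;
- $N$ covariates $\tilde X_i$, distributed as $X$.

For a weight $w\ge0$, let $\widehat\beta_w$ be any measurable maximizer of
$$\ell_w(\beta)=\sum_{k=1}^m\log f(Y_k-\beta^\top X_k)+w\sum_{j=1}^n\log\Big(\frac1N\sum_{i=1}^Nf(\tilde Y_j-\beta^\top\tilde X_i)\Big).$$
Thus $\widehat\beta_1$ is the SSLEMLE and $\widehat\beta_0$ is the mMLE. Suppose that $m/n\to\lambda$ and $n/N\to r$. Balabdaoui and Chen (2026a) take $N=n$ and $\lambda<1$.

Under the assumptions of Section 2, our contributions are the following.

- We show that the asymptotic covariance of the SSLEMLE exceeds the efficiency bound by at most the factor
$$R(\lambda,r)=\max_{0\le t\le1}\rho(t),\qquad \rho(t)=1+\frac{r^2\lambda(1+\lambda)\,t(1-t)}{(1+\lambda-t)^2(1+r\lambda+rt)}.\tag{1}$$
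For $r=1$ this factor is smaller than $9/8$, and it tends to $9/8$ as $\lambda\to0$.
- For every $p,\lambda,r$ we construct designs for which, with Gaussian noise, the loss approaches $R(\lambda,r)$ in all directions at once. The largest possible improvement of the statistical gain is therefore exactly the factor $R(\lambda,r)^{p/2}$.
- We show that no choice of the weight $w$ improves the constant $9/8$.
- We prove that the unmatched data can harm the SSLEMLE exactly when $r>1$, and we find the largest possible harm.
- We determine the behaviour of the gain at large signal-to-noise ratio (SNR), for designs with a density and for finitely supported designs.

### 1.3 Outline of the paper

Section 2 gives the limit law of the SSLEMLE and the efficiency bound. Section 3 contains the main results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 The SSLEMLE and the efficiency bound

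### 2.1 Assumptions and notation

**(A0)** $f(t)=c_\alpha\exp(-|t/d|^\alpha)$ for some $\alpha\ge1$ and $d>0$.

**(A1)** $m/n\to\lambda\in(0,\infty)$ and $n/N\to r\in(0,\infty)$, with $p$ fixed.

**(A2)** $\mathbb E\|X\|^2<\infty$, and $\mathbb E[XX^\top]$ is positive definite.

**(A3)** $X$ is bounded.

Most results need only the following consequence of (A0).

**(A0′)** $f$ is absolutely continuous and $I_f=\int (f')^2/f<\infty$.

We call a design *standard* if it has a Lebesgue density and bounded support. Standard designs satisfy all the conditions that Balabdaoui and Chen (2026a) place on $X$.

Put $\psi=-f'/f$, $S=X\psi(\epsilon)$ and $s(Y)=\mathbb E[S\mid Y]$. These are the scores of a matched pair and of a single response. Note that $\mathbb E[S\mid X]=0$. Define
$$Ba(X)=\mathbb E[a(Y)\mid X],\qquad B^*h(Y)=\mathbb E[h(X)\mid Y],\qquad K=B^*B.$$
The operator $K$ is self-adjoint on $L_2(\mathbb P^Y)$, has spectrum in $[0,1]$, and preserves means. Operators act coordinatewise. We write $\langle a,b\rangle=\mathbb E[a(Y)b(Y)^\top]$ and $s_u=u^\top s$. Norms of functions are $L_2$ norms, and $\preceq$ is the positive semidefinite order. Let
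$$\Sigma_2=\mathbb E[SS^\top]=I_f\,\mathbb E[XX^\top],\qquad \Gamma_1=\langle s,s\rangle,\qquad \Gamma_2=\langle s,Ks\rangle.$$
These are the matrices of the same names in Balabdaoui and Chen (2026a). They satisfy $0\preceq\Gamma_2\preceq\Gamma_1\preceq\Sigma_2$.

### 2.2 Asymptotic normality

Set
$$H_w=\lambda\Sigma_2+w\Gamma_1,\qquad M_w=\lambda\Sigma_2+w^2(\Gamma_1+r\Gamma_2),\qquad V_w=H_w^{-1}M_wH_w^{-1}.$$
We abbreviate $H=H_1$, $M=M_1$, $V_{\rm SSL}=V_1$ and $V_{\rm mMLE}=V_0=(\lambda\Sigma_2)^{-1}$.

**Theorem 1.** *Under (A0)–(A3), for every fixed $w\ge0$,*
$$\sqrt n(\widehat\beta_w-\beta_0)\to_d\mathcal N(0,V_w).$$

For $N=n$, $w=1$, integer $\alpha$ and a standard design, this is Theorem 2 of Balabdaoui and Chen (2026a). We give a separate proof because we need general $r$ and $w$.

### 2.3 The efficiency bound

Let $\kappa=\lim n/(N+m)=r/(1+r\lambda)$, and define
$$\Gamma_*=\langle s,(I+\kappa K)^{-1}s\rangle,\qquad J=\lambda\Sigma_2+\Gamma_*,\qquad V_*=J^{-1}.$$
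Completing the square gives
$$u^\top\Gamma_*u=\max_{a\in L_2(\mathbb P^Y)}\big\{2\langle a,s_u\rangle-\|a\|^2-\kappa\|Ba\|^2\big\}.\tag{2}$$

For a bounded function $h:\mathbb R^p\to\mathbb R^p$ with $\mathbb Eh(X)=0$, let $\mathbb P_{n,u,h}$ be the law of the data with regression vector $\beta_{n,u}=\beta_0+u/\sqrt n$ and design $(1+u^\top h/\sqrt n)\,d\mathbb P^X$. An estimator $\tilde\beta$ is *regular* if $\sqrt n(\tilde\beta-\beta_{n,u})$ has the same limit law under all these sequences.

To attain the bound we use a regularized method of moments, in the manner of Carrasco and Florens (2000). Enumerate the functions $\cos(\omega y)$ and $\sin(\omega y)$ with rational $\omega$, and multiply the $k$-th by $2^{-k}/(1+\omega^2)$. Let $\chi(y)$ be the vector of the first $k_n$ of them, where $k_n\to\infty$, and let $b(t)=\mathbb E\chi(t+\epsilon)$.

Write $\bar{\mathbb P}$ for the empirical law of all $N+m$ covariates, and put $\kappa_n=n/(N+m)$ and $\delta_n=n^{-1/8}$. Define
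$$U(\beta)=\frac1n\sum_j\chi(\tilde Y_j)-\bar{\mathbb P}\,b(\beta^\top X),\qquad \widehat D=\bar{\mathbb P}\big[b'(\widehat\beta_0^\top X)X^\top\big].$$
Let $\widehat C$ be the sample covariance of the $\chi(\tilde Y_j)$ plus $\kappa_n$ times the covariance of $b(\widehat\beta_0^\top X)$ under $\bar{\mathbb P}$. With $\widehat A=(\widehat C+\delta_nI)^{-1}\widehat D$, set
$$\widehat\beta_*=\widehat\beta_0+\Big(\frac mnI_f\,\bar{\mathbb P}[XX^\top]+\widehat A^\top\widehat D\Big)^{-1}\widehat A^\top U(\widehat\beta_0).$$

**Theorem 2.** *(i) Assume (A0′), (A1) and (A2). For every sequence of estimators $\tilde\beta$ and every $c\in\mathbb R^p$,*
$$\sup_h\ \sup_{C<\infty}\ \liminf_{n\to\infty}\ \sup_{\|u\|\le C}\ n\,\mathbb E_{n,u,h}\big\{c^\top(\tilde\beta-\beta_{n,u})\big\}^2\ \ge\ c^\top V_*c.$$
*If $\tilde\beta$ is regular with limit law $\mathcal N(0,V)$, then $V\succeq V_*$.*

*(ii) Under (A0)–(A3), $\widehat\beta_*$ is regular and $\sqrt n(\widehat\beta_*-\beta_0)\to_d\mathcal N(0,V_*)$.*

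This theorem is an application of standard semiparametric theory, and it serves as our benchmark. The statistical gain of the SSLEMLE and the efficient gain are
$$G=\Big(\frac{\det V_{\rm mMLE}}{\det V_{\rm SSL}}\Big)^{1/2},\qquad G_*=\Big(\frac{\det V_{\rm mMLE}}{\det V_*}\Big)^{1/2}.$$

## 3 Worst-case efficiency and statistical gain

Throughout this section we assume (A0′) and (A2), and $\lambda,r\in(0,\infty)$. The results are statements about the matrices defined above. Under (A0)–(A3), these matrices are the asymptotic covariances of the corresponding estimators.

### 3.1 The upper bound

For $t\in[0,1]$, put
$$\varphi_H(t)=\lambda+1-t,\qquad \varphi_M(t)=\lambda+(1-t)(1+rt),\qquad \varphi_J(t)=\lambda+\frac{1-t}{1+\kappa t}.$$
For $t<1$, these are the values of $H$, $M$ and $J$ in the location model $Y=\beta+T+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$, the covariate $T$ is Gaussian, and $\operatorname{Var}T/\operatorname{Var}Y=t$. Every other model is a mixture of these in the following sense.

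**Lemma 1.** *There is a measure $\Lambda$ on $[0,1]$, with values in the positive semidefinite matrices and total mass $\Sigma_2$, such that*
$$H=\int\varphi_H\,d\Lambda,\qquad M=\int\varphi_M\,d\Lambda,\qquad J=\int\varphi_J\,d\Lambda.$$

The function $\rho$ in (1) equals $\varphi_M\varphi_J/\varphi_H^2$, the loss of the SSLEMLE in the location model. Our main result says that mixing cannot increase the largest loss.

**Theorem 3.** *For every noise density, design, dimension and $\beta_0$,*
$$V_*\preceq V_{\rm SSL}\preceq R(\lambda,r)\,V_*,\qquad\text{and hence}\qquad G\le G_*\le R(\lambda,r)^{p/2}\,G.$$
*Moreover,*
$$1+\frac{(1-\lambda^2)r^2}{4(1+r)}\ \le\ R(\lambda,r)\ <\ C_r:=\frac{(2+r)^2}{4(1+r)}.$$

Since $C_1=9/8$, the SSLEMLE with $N=n$ has efficiency above $8/9$ for every linear function of $\beta_0$. No regular estimator can shorten its asymptotic confidence intervals by as much as $6\%$.

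### 3.2 Least favourable designs

**Theorem 4.** *Fix $p\ge1$, $r>0$ and $\delta>0$.*

*(i) Let the noise be Gaussian. For every $\lambda>0$ there are a standard design and a vector $\beta_0$ such that*
$$V_{\rm SSL}\succeq\{R(\lambda,r)-\delta\}V_*.$$
*Consequently, the supremum of $G_*/G$ over standard designs and $\beta_0$ is $R(\lambda,r)^{p/2}$.*

*(ii) Let $f$ be any density satisfying (A0′). There are $\lambda\in(0,1)$, a standard design and a vector $\beta_0$ such that*
$$V_w\succeq(C_r-\delta)V_*\qquad\text{for all }w\ge0.$$

The designs consist of finitely many small clusters, and $\|\beta_0\|$ is large. In (ii), the responses from some clusters deserve the weight $1$ and those from the others deserve the weight $1/(1+r)$. No common weight can serve both, even one chosen with knowledge of the true model.

### 3.3 Unmatched samples of unequal sizes

The restriction $N=n$ in Balabdaoui and Chen (2026a) turns out to be the critical case.

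**Theorem 5.** *(i) If $r\le1$, then $V_{\rm SSL}\preceq V_{\rm mMLE}$.*

*(ii) If $r>1$, then*
$$V_{\rm SSL}\preceq\frac{(1+r)^2}{4r}\,V_{\rm mMLE}.$$
*The constant is sharp. For every $p$, $f$ and $\delta>0$, there are $\lambda\in(0,1)$, a standard design and a vector $\beta_0$ with $V_{\rm SSL}\succeq\{(1+r)^2/(4r)-\delta\}V_{\rm mMLE}$.*

### 3.4 The gain at large SNR

Balabdaoui and Chen (2026a, Section 3.2) observed that $G\to1$ in the Gaussian model as the SNR grows, and conjectured the same for every noise distribution.

**Theorem 6.** *Fix $f$, $\lambda$, $r$ and the design. Let $\theta$ be a unit vector.*

*(i) If $X$ has a density, then $G\to1$ and $G_*\to1$ as $\|\beta_0\|\to\infty$.*

*(ii) Suppose that this density is continuously differentiable, compactly supported and of finite Fisher information. There is $c_\theta>0$, independent of $\lambda$ and $r$, such that for $\beta_0=L\theta$ and $L\to\infty$,*
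$$G=1+\frac{(1-r)\,c_\theta}{2\lambda L^2}+o(L^{-2}),\qquad G_*=1+\frac{c_\theta}{2\lambda(1+\kappa)L^2}+o(L^{-2}).$$

*(iii) If $X$ has finite support, on which $x\mapsto\theta^\top x$ is injective, then for $\beta_0=L\theta$ both $G$ and $G_*$ tend to $(1+1/\lambda)^{p/2}$ as $L\to\infty$.*

Part (ii) shows that the harm for $r>1$ is not confined to special designs. For every $\lambda$ and every smooth design as in (ii), $G<1$ once the SNR is large. At $r=1$ the SSLEMLE misses the whole leading term of the available gain.

The limit in (iii) is the gain from $n$ additional matched pairs. The contrast between (i) and (iii) parallels the one found by Wu and Verdú (2011) for minimum mean squared errors with continuous and discrete inputs.

## 4 Numerical values and examples

The table evaluates (1) for $r=1$. Balabdaoui and Chen (2026a) use $p=3$ and $\lambda\in\{0.2,0.6\}$ in their simulations.

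| $\lambda$ | $\to0$ | 0.2 | 0.6 | 1 |
|---|---|---|---|---|
| $R(\lambda,1)$ | 1.125 | 1.122 | 1.108 | 1.094 |
| worst-case efficiency | 0.889 | 0.891 | 0.902 | 0.914 |
| $\sup G_*/G$ for $p=3$ | 1.193 | 1.188 | 1.167 | 1.145 |

The following examples lie outside the scope of Theorem 1, so they concern the matrices only.

**Centered Gaussian covariates.** Let $X$ and $\epsilon$ be centered Gaussian, and put $\eta=\operatorname{Var}(\beta_0^\top X)/\operatorname{Var}\epsilon$. Then $s$ is a vector multiple of $Y^2-\mathbb EY^2$, an eigenfunction of $K$ with eigenvalue $\eta^2/(1+\eta)^2$. The matrix $\Sigma_2^{-1}\Gamma_1$ has rank at most one and trace $2\eta/(1+\eta)^2$. Therefore
$$G_*^2=1+\frac{2\eta}{\lambda\{(1+\eta)^2+\kappa\eta^2\}}.$$
For $r=1$ and $\lambda\to0$, this matches to first order the expression for $G^2$ in Balabdaoui and Chen (2026a). Their maximal gain of about $0.643/\sqrt\lambda$ is thus optimal to first order.

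**Equality in Theorem 3.** Suppose that $u\ne0$ and $t<1$ satisfy $Ks_u=ts_u$ and $\|s_u\|^2=(1-t)u^\top\Sigma_2u$. By the construction in Lemma 1, $u^\top\Lambda u$ is concentrated at $t$. Positive semidefiniteness then gives $Hu=\varphi_H(t)\Sigma_2u$, and likewise for $M$ and $J$. For $c=\Sigma_2u$ we obtain
$$c^\top V_{\rm SSL}c=\rho(t)\,c^\top V_*c.$$

This occurs with Gaussian noise, Gaussian covariates and an intercept. Here $u$ is the intercept direction, $c$ is proportional to $\mathbb EX$, and $t$ is the coefficient of determination. The value $t=0.9287$ reported for the power plant data, with $\lambda=0.1$ and $r=1$, gives $\rho(t)\approx1.122$.

**Binary responses.** The proofs of Lemma 1 and Theorem 3 use only that $\mathbb E[S\mid X]=0$ and that $\Sigma_2$ is finite and positive definite. The matrix inequality therefore also covers the covariance in Balabdaoui and Chen (2026b), when the two populations share the link and the design. Logistic regression with an intercept satisfies the two conditions of the preceding example, with $t=\operatorname{Var}\mathbb E[Y\mid X]/\operatorname{Var}Y$.

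## 5 Conclusions and discussion

In the setting for which it was proposed, the SSLEMLE can be improved in variance by at most the factor $9/8$. This constant is exact. It cannot be reduced by reweighting, although the loss is removed by the one-step correction $\widehat\beta_*$. The guarantee deteriorates without bound as the unmatched responses come to outnumber the unmatched covariates.

Our results concern fixed dimension, known noise, independent samples and sample sizes of the same order. For fixed $\lambda$, the value $R(\lambda,r)$ is the worst case over all noise laws and is approached with Gaussian noise. For a given non-Gaussian noise we have determined only the supremum over $\lambda$.

## Appendix A: Proofs of the main results

### A.1 Proofs for Section 2

We refer to van der Vaart (1998) as [V]. The constant $C$ may change from line to line.

**Proof of Theorem 1.** *Localization.* Since $f\le c_\alpha$ and $|y-t|^\alpha\ge2^{1-\alpha}|t|^\alpha-|y|^\alpha$,
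$$d^\alpha\{\ell_w(\beta)-\ell_w(0)\}\le w\sum_j|\tilde Y_j|^\alpha+2\sum_k|Y_k|^\alpha-2^{1-\alpha}\sum_k|\beta^\top X_k|^\alpha.$$
By (A2) and (A3), $m^{-1}\sum_k|u^\top X_k|^\alpha$ converges uniformly on the unit sphere to a positive continuous function. So, with probability tending to one, maximizers exist and lie in a fixed cube $\Theta$. We take $0$ and $\beta_0$ in its interior. This is the argument of Lemmas 1 and 2 of Balabdaoui and Chen (2026a).

*Decomposition.* Put
$$f_\beta(y)=\mathbb Ef(y-\beta^\top X),\qquad g_\beta(x,y)=\frac{f(y-\beta^\top x)}{f_\beta(y)}.$$
On any fixed bounded interval, $t\mapsto\log f(y-t)$ is Lipschitz with constant $C(1+|y|^{\alpha-1})$. Hence $\log f(y-\beta^\top x)$ and $\log f_\beta(y)$ are Lipschitz in $\beta\in\Theta$ with a constant of the same form, uniformly over the support of $X$. With $\mathcal E(y)=\exp\{C(1+|y|^{\alpha-1})\}$, it follows that
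$$\mathcal E(y)^{-1}\le g_\beta(x,y)\le\mathcal E(y),\qquad |g_\beta(x,y)-g_{\beta'}(x,y)|\le\mathcal E(y)\|\beta-\beta'\|.$$
By (A0) and (A3), $\mathcal E(Y)$ has moments of all orders. Define
$$d_\beta(y)=\frac1N\sum_i\{g_\beta(\tilde X_i,y)-1\},\qquad q_\beta(x)=\int\{g_\beta(x,y)-1\}f_{\beta_0}(y)\,dy.$$
Then $\mathbb Eq_\beta(X)=0$ and $\ell_w=\ell^\circ+w(\Delta_1+\Delta_2)$, where
$$\ell^\circ(\beta)=\sum_k\log f(Y_k-\beta^\top X_k)+w\sum_j\log f_\beta(\tilde Y_j)+\frac{wn}N\sum_iq_\beta(\tilde X_i),$$
$$\Delta_1(\beta)=\sum_j\{\log(1+d_\beta)-d_\beta\}(\tilde Y_j),\qquad \Delta_2(\beta)=\frac1N\sum_{i,j}\{g_\beta(\tilde X_i,\tilde Y_j)-1-q_\beta(\tilde X_i)\}.$$

*The remainder.* For $\nu\ge2$, a sum of $N$ centered i.i.d. variables has $L_\nu$ norm at most $C\sqrt N$ times that of one term (Marcinkiewicz–Zygmund). Fix $\nu>\max(p,2)$. For each $y$,
$$\|d_\beta(y)\|_{2\nu}\le\frac{C\mathcal E(y)}{\sqrt N},\qquad \|d_\beta(y)-d_{\beta'}(y)\|_{2\nu}\le\frac{C\mathcal E(y)}{\sqrt N}\|\beta-\beta'\|.$$
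The derivative of $\log(1+z)-z$ is $-z/(1+z)$, and $1+d_\beta\ge1/\mathcal E$. So each summand of $\Delta_1$ changes by at most $\mathcal E\,(|d_\beta|+|d_{\beta'}|)\,|d_\beta-d_{\beta'}|$. Conditioning on $\tilde Y_j$ and using Hölder's inequality gives
$$\|\Delta_1(\beta)-\Delta_1(\beta')\|_\nu\le C(n/N)\|\beta-\beta'\|.$$

The summand of $\Delta_2$ is centered in each of its two variables. Applying the moment inequality conditionally, first over $j$ and then over $i$, gives
$$\|\Delta_2(\beta)-\Delta_2(\beta')\|_\nu\le C\sqrt{n/N}\,\|\beta-\beta'\|.$$

Both processes are continuous and vanish at $\beta=0$. By Kolmogorov's continuity criterion, $\Delta=\Delta_1+\Delta_2$ is Hölder on $\Theta$, with a fixed exponent and an $O_P(1)$ constant. Thus $\sup_\Theta|\Delta|=O_P(1)$, and $\Delta(\beta_n)-\Delta(\beta_0)=o_P(1)$ whenever $\beta_n\to_P\beta_0$.

*The main term.* The three kinds of summands in $\ell^\circ$ are Lipschitz in $\beta$ with square integrable constants. By dominated convergence they are almost surely differentiable at $\beta_0$, with gradients $S$, $s(Y)$ and
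$$\nabla q_{\beta_0}(x)=\int f(y-\beta_0^\top x)\{x\psi(y-\beta_0^\top x)-s(y)\}\,dy=-Bs(x).$$
For $\alpha=1$, this excludes only the values $y=\beta_0^\top x$ and the atoms of $\beta_0^\top X$, which form a null set.

Let $Q_\beta$ be the log-likelihood ratio of $\beta$ to $\beta_0$, either for a matched pair or for a response. Since $\mathbb Ee^{Q_\beta}=1$ and $|Q_\beta|\le C(1+|Y|^{\alpha-1})\|\beta-\beta_0\|$,
$$-\mathbb EQ_\beta=\mathbb E(e^{Q_\beta}-1-Q_\beta)=\tfrac12\mathbb EQ_\beta^2+O(\|\beta-\beta_0\|^3).$$
Hence the limit of $n^{-1}\mathbb E\ell^\circ$ has a second-order expansion at $\beta_0$ with Hessian $-H_w$. Its unique maximizer is $\beta_0$, because the matched Kullback–Leibler divergence is positive elsewhere by (A2). The uniform law of large numbers for Lipschitz classes gives consistency.

Next, $\ell^\circ(\widehat\beta_w)\ge\ell^\circ(\beta_0)-O_P(1)$. The rate argument of [V, Corollary 5.53], with its maximal inequality applied to each of the three sums, gives $\sqrt n(\widehat\beta_w-\beta_0)=O_P(1)$. By [V, Lemma 19.31], again applied to each sum, every random sequence $u_n=O_P(1)$ satisfies
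$$\ell_w(\beta_0+u_n/\sqrt n)-\ell_w(\beta_0)=u_n^\top Z_n-\tfrac12u_n^\top H_wu_n+o_P(1),$$
where, with $S_k$ the score of the $k$-th pair,
$$Z_n=\frac1{\sqrt n}\Big\{\sum_kS_k+w\sum_js(\tilde Y_j)-\frac{wn}N\sum_iBs(\tilde X_i)\Big\}\to_d\mathcal N(0,M_w).$$
Comparing the maximizer with $u_n=H_w^{-1}Z_n$ yields
$$\sqrt n(\widehat\beta_w-\beta_0)=H_w^{-1}Z_n+o_P(1).\tag{3}$$
∎

**Proof of Theorem 2.** (i) Fix $h$. The submodel is differentiable in quadratic mean, with score $S+h(X)$ for a pair. Marginalization preserves this property and replaces the score by its conditional expectation [V, Section 25.5.2]. So the scores of a response and of a covariate are $s+B^*h$ and $h$.

Since $\mathbb E[S\mid X]=0$ and $\lambda+1/r=1/\kappa$, the experiment is locally asymptotically normal with information
$$J_h=\lambda\Sigma_2+\kappa^{-1}\mathbb E[hh^\top]+\langle s+B^*h,\,s+B^*h\rangle.$$
The convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5) give both claims with $J_h^{-1}$ in place of $V_*$.

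Put $a=(I+\kappa K)^{-1}s$ and $h_*=-\kappa Ba$. Then $h_*$ is centered and $s+B^*h_*=a$. Hence
$$J_{h_*}=\lambda\Sigma_2+\langle a,(I+\kappa K)a\rangle=J.$$
Approximating $h_*$ in $L_2$ by bounded centered functions proves (i).

(ii) The Euclidean norms of $\chi$, $b$ and their first two derivatives are bounded uniformly in $n$. Define
$$C_n=\operatorname{Cov}\chi(Y)+\kappa_n\operatorname{Cov}b(\beta_0^\top X),\qquad D=\mathbb E[b'(\beta_0^\top X)X^\top],\qquad A=(C_n+\delta_nI)^{-1}D.$$
Integration by parts shows that $D=\langle\chi,s\rangle$.

By Theorem 1, $\widehat\beta_0$ is $\sqrt n$-consistent. Therefore $\widehat C-C_n$, $\widehat D-D$ and $U(\beta_0)$ are $O_P(n^{-1/2})$ in Frobenius norm, and
$$U(\widehat\beta_0)=U(\beta_0)-D(\widehat\beta_0-\beta_0)+O_P(n^{-1}).$$
Also $\|A\|=O(\delta_n^{-1})$ and $\|\widehat A-A\|=O_P(\delta_n^{-2}n^{-1/2})=o_P(1)$. It follows that $\widehat A^\top\widehat D=A^\top D+o_P(1)$ and
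$$\sqrt n\,\widehat A^\top U(\widehat\beta_0)=\sqrt n\,A^\top U(\beta_0)-A^\top D\sqrt n(\widehat\beta_0-\beta_0)+o_P(1).\tag{4}$$

Let $\chi^\circ=\chi-\mathbb E\chi(Y)$ and $a_n=A^\top\chi^\circ$. For fixed $u$, completing the square shows that $v=Au$ minimizes
$$\|e_v\|^2+\kappa_n\|Be_v\|^2+\delta_n\|v\|^2,\qquad e_v=v^\top\chi^\circ-(I+\kappa_nK)^{-1}s_u.$$
Trigonometric functions with rational frequencies span a dense subspace of $L_2(\mathbb P^Y)$, by uniqueness of Fourier transforms. Comparison with a fixed finitely supported $v$ thus shows that the minimum tends to zero. Hence $a_n\to a$ in $L_2$, and $A^\top D=\langle a_n,s\rangle\to\Gamma_*$.

Combining this with (4), and with (3) for $w=0$, gives $\sqrt n(\widehat\beta_*-\beta_0)=J^{-1}Z_n^*+o_P(1)$, where
$$Z_n^*=\frac1{\sqrt n}\Big\{\sum_kS_k+\sum_ja(\tilde Y_j)-\kappa\sum_kBa(X_k)-\kappa\sum_iBa(\tilde X_i)\Big\}.$$
The limiting covariance of $Z_n^*$ is $J$. Its limiting covariance with the normalized score of the submodel $h$ is
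$$\lambda\Sigma_2+\langle a,s+B^*h\rangle-\mathbb E[(Ba)h^\top]=J.$$
Le Cam's third lemma now gives regularity. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 1.** By the spectral theorem there is a positive semidefinite matrix measure $\mu$ on $[0,1]$ such that $\langle s,\phi(K)s\rangle=\int\phi\,d\mu$ for all bounded Borel $\phi$. Fix $u$ and put $\mu_u=u^\top\mu u$.

Since $\mathbb E[S\mid X]=0$, every $a\in L_2(\mathbb P^Y)$ satisfies
$$\langle a,s_u\rangle=\mathbb E\big[\{a(Y)-Ba(X)\}\,u^\top S\big].$$
Also $\mathbb E\{a(Y)-Ba(X)\}^2=\langle a,(I-K)a\rangle$. By the Cauchy–Schwarz inequality,
$$\langle a,s_u\rangle^2\le u^\top\Sigma_2u\,\langle a,(I-K)a\rangle.$$
Taking $a=\{(1+\delta)I-K\}^{-1}s_u$ with $\delta>0$ gives
$$\Big(\int\frac{d\mu_u}{1+\delta-t}\Big)^2\le u^\top\Sigma_2u\int\frac{(1-t)\,d\mu_u}{(1+\delta-t)^2}\le u^\top\Sigma_2u\int\frac{d\mu_u}{1+\delta-t}.$$
Letting $\delta\downarrow0$, we find that $\mu(\{1\})=0$ and $\int(1-t)^{-1}d\mu\preceq\Sigma_2$.

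Define $d\Lambda=(1-t)^{-1}d\mu$ on $[0,1)$, and put the remaining mass $\Sigma_2-\int(1-t)^{-1}d\mu$ at $1$. Then
$$\Gamma_1=\int(1-t)\,d\Lambda,\qquad \Gamma_2=\int t(1-t)\,d\Lambda,\qquad \Gamma_*=\int\frac{1-t}{1+\kappa t}\,d\Lambda,$$
and the lemma follows. ∎

**Proof of Theorem 3.** *The lower bound.* By the Cauchy–Schwarz inequality and $\kappa\le r$,
$$(u^\top Hv)^2\le(u^\top Ju)\,v^\top(H+\kappa\Gamma_2)v\le(u^\top Ju)(v^\top Mv).$$
Taking $v=M^{-1}Hu$ gives $HM^{-1}H\preceq J$, which is $V_*\preceq V_{\rm SSL}$.

*The upper bound.* Since $r-\kappa=r\kappa\lambda$, direct expansion gives
$$\varphi_M\varphi_J-\varphi_H^2=\frac{t(1-t)\{(r-\kappa)\varphi_H+r\kappa\lambda t\}}{1+\kappa t}=\frac{r^2\lambda(1+\lambda)t(1-t)}{1+r\lambda+rt}.$$
Thus $\rho=\varphi_M\varphi_J/\varphi_H^2$. Let $t_0$ maximize $\rho$, and put $a_0=\varphi_M(t_0)/\varphi_H(t_0)$ and $b_0=\varphi_J(t_0)/\varphi_H(t_0)$. Then $a_0b_0=R(\lambda,r)$.

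Fix $t$ and $\delta\in[0,1]$. Apply Lemma 2 of Appendix B to the measure with mass $(1-\delta)/\varphi_H(t_0)$ at $t_0$ and mass $\delta/\varphi_H(t)$ at $t$. This gives
$$\Big\{(1-\delta)a_0+\delta\frac{\varphi_M(t)}{\varphi_H(t)}\Big\}\Big\{(1-\delta)b_0+\delta\frac{\varphi_J(t)}{\varphi_H(t)}\Big\}\le a_0b_0.$$
Equality holds at $\delta=0$, so the derivative there is nonpositive. That is,
$$\varphi_M(t)/a_0+\varphi_J(t)/b_0\le2\varphi_H(t).$$
Integration against $\Lambda$ yields $J/b_0\preceq2H-M/a_0$.

For every real $\vartheta$, expanding $(H-\vartheta M)M^{-1}(H-\vartheta M)\succeq0$ gives
$$HM^{-1}H\succeq2\vartheta H-\vartheta^2M.\tag{5}$$
With $\vartheta=1/a_0$ we obtain $HM^{-1}H\succeq J/(a_0b_0)$, which is the upper bound. Taking determinants gives the inequalities for the gains.

*The constant.* Let $0<t<1$. We have
$$\varphi_H=(1+\lambda)(1-t)+\lambda t=\lambda+(1-t),$$
so the arithmetic-geometric mean inequality gives
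$$\varphi_H^2\ge4\lambda(1+\lambda)t(1-t),\qquad \varphi_H^2\ge4\lambda(1-t).$$
Multiply the second inequality by $r(\lambda+t)>r(1+\lambda)t$ and add the first. The result is
$$\varphi_H^2\,(1+r\lambda+rt)>4(1+r)\lambda(1+\lambda)t(1-t).$$
Hence $\rho(t)<1+r^2/\{4(1+r)\}=C_r$, and $\rho=1$ at both endpoints. The lower bound on $R$ equals $\rho(1-\lambda)$ if $\lambda\le1$, and is trivial otherwise. ∎

**Proof of Theorem 4.** We use the cluster designs of Lemma 4 and the functions $\gamma_1,\gamma_2$ defined before it. Let $e_1,\dots,e_p$ be the coordinate vectors, and let $\theta$ be the unit vector proportional to $(1,3,\dots,2p-1)$.

(i) By rescaling, assume that $\epsilon\sim\mathcal N(0,1)$. Let $t\in(0,1)$ maximize $\rho$, and put $\tau^2=t/(1-t)$. Then $\mathbb E[\epsilon\mid W]=(1-t)W$ for $W=\tau\zeta+\epsilon$. So $\gamma_1(\tau)=1-t$ and $\gamma_2(\tau)=t(1-t)$.

Use clusters at $e_1,\dots,e_p$, each with probability $1/p$ and spread $\tau$. Lemma 4 gives
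$$pH\to\varphi_H(t)I,\qquad pM\to\varphi_M(t)I,\qquad pJ\succeq\{\varphi_J(t)-o(1)\}I.$$
Therefore $V_{\rm SSL}\succeq\{\rho(t)-o(1)\}V_*$. The claim about $G_*/G$ follows from this and Theorem 3.

(ii) Put $\Omega=\Gamma_1+r\Gamma_2$. If $\Omega$ is invertible, let $J^\circ=\lambda\Sigma_2+\Gamma_1\Omega^{-1}\Gamma_1$. The Cauchy–Schwarz inequality gives $(u^\top H_wv)^2\le(u^\top J^\circ u)(v^\top M_wv)$. Taking $v=M_w^{-1}H_wu$ shows that $V_w^{-1}\preceq J^\circ$ for every $w\ge0$.

For large $\tau$, set $q=4/(I_f\tau^2)$ and $\lambda=\tau^{-3}$. Use the following $2p$ clusters:

- one at each $e_j$, with probability $q/p$ and spread $1/\tau$;
- one at each $2e_j$, with probability $(1-q)/p$ and spread $\tau$.

Their projections on $\theta$ are distinct. Apply Lemma 4 for fixed $\tau$, and then let $\tau\to\infty$, so that $\kappa\to r$. After multiplication by $p\tau^2/4$, the limits (7) give
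$$\lambda\Sigma_2\to0,\qquad\Gamma_1\to2I,\qquad\Gamma_2\to I,\qquad\Gamma_*\succeq\Big\{1+\frac1{1+r}-o(1)\Big\}I.$$
On this scale $J^\circ\to4I/(2+r)$, while $J\succeq\{(2+r)/(1+r)-o(1)\}I$. Hence $J\succeq\{C_r-o(1)\}J^\circ$, which proves (ii). ∎

**Proof of Theorem 5.** If $r\le1$, then (5) with $\vartheta=1$ gives
$$V_{\rm SSL}^{-1}\succeq\lambda\Sigma_2+\Gamma_1-r\Gamma_2\succeq\lambda\Sigma_2.$$
For any $r$, the inequality $\Gamma_2\preceq\Gamma_1$ implies $M\preceq(1+r)H-r\lambda\Sigma_2$. So (5) with $\vartheta=2/(1+r)$ gives $V_{\rm SSL}^{-1}\succeq4r(1+r)^{-2}\lambda\Sigma_2$.

For sharpness, let $r>1$, $z=(r+1)/(r-1)$ and $\lambda=z/(I_f\tau^2)$. Use clusters at $e_1,\dots,e_p$, each with probability $1/p$ and spread $\tau$. Apply Lemma 4 and then let $\tau\to\infty$. After multiplication by $p\tau^2$, we have $\lambda\Sigma_2\to zI$ and $\Gamma_1,\Gamma_2\to I$ by (7). The ratio of $V_{\rm SSL}$ to $V_{\rm mMLE}$ therefore tends, in every direction, to
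$$\frac{z(z+1+r)}{(z+1)^2}=\frac{(1+r)^2}{4r}.$$
∎

**Proof of Theorem 6.** (i) Let $f^X$ be the density of $X$, and put $F(x)=xf^X(x)$. Define
$$\omega(\delta)=\sup_{\|v\|\le\delta}\int\|F(x-v)-F(x)\|\,dx.$$
Since $F$ is integrable, $\omega$ is bounded and $\omega(\delta)\to0$ as $\delta\to0$. Let $a:\mathbb R\to\mathbb R^p$ be measurable with $\|a(y)\|\le1$. A change of variables and $\int f'=0$ give
$$\mathbb E[a(Y)^\top S]=-\int f'(e)\int a(\beta_0^\top x)^\top\Big\{F\Big(x-\frac{e\beta_0}{\|\beta_0\|^2}\Big)-F(x)\Big\}dx\,de.$$
Taking the supremum over $a$, and using $\int|f'|\le I_f^{1/2}$ and dominated convergence, we get
$$\mathbb E\|s(Y)\|\le\int|f'(e)|\,\omega\big(|e|/\|\beta_0\|\big)\,de\to0.$$
The square integrable vector $S$ does not depend on $\beta_0$. The variables $\|s(Y)\|^2\le\mathbb E[\|S\|^2\mid Y]$ are therefore uniformly integrable, and $\Gamma_1\to0$. Both $\Gamma_2$ and $\Gamma_*$ lie between $0$ and $\Gamma_1$, which proves (i).

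(ii) Let $T=\theta^\top X$, and define
$$S_0=-\theta-X\,\theta^\top\nabla\log f^X(X),\qquad s_0(T)=\mathbb E[S_0\mid T].$$
These are square integrable. For smooth compactly supported $a$, integration by parts in the direction $\theta$ gives
$$\mathbb E[Xa'(T)]=\mathbb E[a(T)s_0(T)].\tag{6}$$
Choosing $a'(t)=t$ on the support of $T$ shows that $\Gamma_0=\mathbb E[s_0s_0^\top]\ne0$.

Now $Y=LT+\epsilon$. Integrating by parts in $\epsilon$ and then applying (6) conditionally on $\epsilon$, we find
$$\mathbb E[a(Y)S]=\mathbb E[Xa'(Y)]=L^{-1}\mathbb E[a(Y)s_0(T)].$$
Thus $Ls(Y)=\mathbb E[s_0(T)\mid Y]$, which tends to $s_0(T)$ in $L_2$ by Lemma 3(a). Conditioning on $X$ preserves this limit. So $L^2\Gamma_1$ and $L^2\Gamma_2$ both tend to $\Gamma_0$.

The spectral theorem gives $0\preceq\Gamma_*-\Gamma_1/(1+\kappa)\preceq\kappa(\Gamma_1-\Gamma_2)$. Hence $L^2\Gamma_*\to\Gamma_0/(1+\kappa)$. Finally, expand
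$$G^2=\frac{(\det H)^2}{\det M\,\det(\lambda\Sigma_2)},\qquad G_*^2=\frac{\det J}{\det(\lambda\Sigma_2)}$$
to first order. This proves (ii), with $c_\theta=\operatorname{tr}(\Sigma_2^{-1}\Gamma_0)>0$.

(iii) With probability tending to one, $X$ is the support point $x$ for which $L\theta^\top x$ is nearest to $Y$. On that event $Y$ determines $(X,\epsilon)$. Lemma 3(b) gives $s(Y)\to S$ in $L_2$, and so $Bs(X)\to\mathbb E[S\mid X]=0$.

Thus $\Gamma_1\to\Sigma_2$ and $\Gamma_2\to0$. Since $\Gamma_1-\kappa\Gamma_2\preceq\Gamma_*\preceq\Gamma_1$, both $V_{\rm SSL}$ and $V_*$ tend to $\{(1+\lambda)\Sigma_2\}^{-1}$. ∎

## Appendix B: Auxiliary results and their proofs

**Lemma 2.** *For every finite nonzero measure $\pi$ on $[0,1]$,*
$$\int\varphi_M\,d\pi\int\varphi_J\,d\pi\le R(\lambda,r)\Big(\int\varphi_H\,d\pi\Big)^2.$$

**Proof.** Put $x(t)=t(1-t)/\varphi_H(t)$ and $z(t)=t/(1+\kappa t)$. Then
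$$\varphi_M/\varphi_H=1+rx,\qquad \varphi_J/\varphi_H=1-\kappa x+\kappa^2xz.$$
Normalize $\pi$ so that $\int\varphi_H\,d\pi=1$, and let $\bar x=\int t(1-t)\,d\pi$. If $\bar x=0$, the left side of the claim equals $1$ and we are done.

Otherwise let $d\pi'=t(1-t)\,d\pi/\bar x$, a probability measure on $(0,1)$, and put $\bar z=\int z\,d\pi'$. Then
$$\int\varphi_M\,d\pi=1+r\bar x,\qquad \int\varphi_J\,d\pi=1-\kappa\bar x+\kappa^2\bar x\bar z,\qquad \frac1{\bar x}\ge\int\frac{d\pi'}{x}.$$
In terms of the increasing coordinate $z\in(0,1/(1+\kappa))$,
$$\frac1x=\frac{1+\lambda}t+\frac\lambda{1-t}=(1+\lambda)\Big(\frac1z-\kappa\Big)+\lambda\Big(1+\frac z{1-(1+\kappa)z}\Big),$$
which is convex. Define $\bar t$ by $z(\bar t)=\bar z$. Jensen's inequality gives $x(\bar t)\ge\bar x$.

Since $x(1)=0$, there is $t'\in[\bar t,1)$ with $x(t')=\bar x$, and it satisfies $z(t')\ge\bar z$. Therefore
$$\int\varphi_M\,d\pi\int\varphi_J\,d\pi\le\{1+rx(t')\}\{1-\kappa x(t')+\kappa^2x(t')z(t')\}=\rho(t').$$
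∎

**Lemma 3.** *Let $U$ and $U_L$ be random vectors on one probability space, and let $F\in L_2$. Then $\mathbb E[F\mid U_L]\to\mathbb E[F\mid U]$ in $L_2$ as $L\to\infty$, in each of the following cases.*

*(a) $U_L\to U$ in probability, and $F$ is a function of $U$.*

*(b) There are measurable maps $\phi_L,\tilde\phi_L$ such that $\mathbb P\{U_L=\phi_L(U),\ U=\tilde\phi_L(U_L)\}\to1$.*

**Proof.** Conditional expectations are contractions, so it suffices to treat a dense set of $F$.

In (a), take $F=g(U)$ with $g$ bounded and continuous. Then $\|F-\mathbb E[F\mid U_L]\|\le\|g(U)-g(U_L)\|\to0$.

In (b), take $F$ bounded, and write $F_0=\mathbb E[F\mid U]$ and $F_L=\mathbb E[F\mid U_L]$. The variable $F_0$ is within $o(1)$ in $L_2$ of a function of $U_L$. Hence $\|F-F_L\|\le\|F-F_0\|+o(1)$. Likewise, $F_L$ is within $o(1)$ of a function $F_L'$ of $U$. By Pythagoras' theorem,
$$\|F_L'-F_0\|^2=\|F-F_L'\|^2-\|F-F_0\|^2\le o(1).$$
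∎

Let $\zeta\sim\mathcal N(0,1)$ be independent of $\epsilon$. For $\tau>0$, define
$$\sigma_\tau=\mathbb E[\psi(\epsilon)\mid\tau\zeta+\epsilon],\qquad \gamma_1(\tau)=\mathbb E\sigma_\tau^2,\qquad \gamma_2(\tau)=\mathbb E\big(\mathbb E[\sigma_\tau\mid\zeta]\big)^2.$$
For smooth compactly supported $a$ and $W=\tau\zeta+\epsilon$, integration by parts gives
$$\mathbb E[\psi(\epsilon)a(W)]=\mathbb Ea'(W)=\tau^{-1}\mathbb E[\zeta a(W)].$$
Hence $\gamma_1(\tau)>0$ and $\tau\sigma_\tau=\mathbb E[\zeta\mid\zeta+\epsilon/\tau]$. By Lemma 3(a), $\sigma_\tau\to\psi(\epsilon)$ in $L_2$ as $\tau\to0$, and $\tau\sigma_\tau\to\zeta$ in $L_2$ as $\tau\to\infty$. Consequently, as $\tau\to\infty$,
$$\gamma_1(1/\tau)\to I_f,\qquad\gamma_2(1/\tau)\to0,\qquad\tau^2\gamma_1(\tau)\to1,\qquad\tau^2\gamma_2(\tau)\to1.\tag{7}$$

**Lemma 4 (cluster designs).** *Take finitely many points $x_k\in\mathbb R^p$, probabilities $q_k>0$ and spreads $\tau_k>0$. Let $\theta$ be a unit vector such that the numbers $\theta^\top x_k$ are distinct. There are standard designs, indexed by $L$, such that for $\beta_0=L\theta$, fixed $\kappa$ and $L\to\infty$,*
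$$\Sigma_2\to I_f\sum_kq_kx_kx_k^\top,\qquad \Gamma_i\to\sum_kq_k\gamma_i(\tau_k)x_kx_k^\top\quad(i=1,2),$$
$$\Gamma_*\succeq\sum_kq_k\frac{\gamma_1(\tau_k)^2}{\gamma_1(\tau_k)+\kappa\gamma_2(\tau_k)}\,x_kx_k^\top-o(1)I.$$

**Proof.** Let $Z,\xi,\xi',\epsilon$ be independent, with $\mathbb P(Z=k)=q_k$, $\xi\sim\mathcal N(0,I_p)$, and $\xi'$ uniform on the unit ball. Put $\xi_L=\xi$ if $\|\xi\|\le\sqrt L$, and $\xi_L=\xi'$ otherwise. The design
$$X=x_Z+\tau_Z\,\xi_L/L$$
is standard, and $X\to x_Z$ uniformly. In particular, $S\to x_Z\psi(\epsilon)$ in $L_2$. This gives the limit of $\Sigma_2$.

Set $\zeta=\theta^\top\xi$ and $W=\tau_Z\zeta+\epsilon$. With probability tending to one, $\xi_L=\xi$ and $Y=L\theta^\top x_Z+W$. The centres $L\theta^\top x_k$ move apart, so Lemma 3(b) applies with $U_L=Y$ and $U=(Z,W)$. For large $L$ the clusters are disjoint, so it also applies with $U_L=X$ and $U=(Z,\xi)$. Hence, in $L_2$,
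$$s(Y)\to x_Z\sigma_{\tau_Z},\qquad Bs(X)\to x_Z\,\mathbb E[\sigma_{\tau_Z}\mid Z,\zeta].$$
This gives the limits of $\Gamma_1$ and $\Gamma_2$.

Finally, fix $u$ and put $c_k=\gamma_1(\tau_k)/\{\gamma_1(\tau_k)+\kappa\gamma_2(\tau_k)\}$. In (2), take
$$a(Y)=\mathbb E\big[c_Z\,(u^\top x_Z)\,\sigma_{\tau_Z}\mid Y\big].$$
The same two applications of Lemma 3(b) show that
$$\liminf_{L\to\infty}u^\top\Gamma_*u\ \ge\ \sum_kq_k(u^\top x_k)^2\Big[2c_k\gamma_1(\tau_k)-c_k^2\{\gamma_1(\tau_k)+\kappa\gamma_2(\tau_k)\}\Big].$$
The bracket equals $c_k\gamma_1(\tau_k)$. The matrices $\Gamma_*\preceq\Sigma_2$ are bounded, and each of their limit points satisfies this inequality for all $u$. The matrix inequality follows. ∎
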